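# Compressive Harmonic Retrieval via the Multilevel Toeplitz Relaxation: A Sharp Threshold for Random Separated Sinusoids in Fixed Dimension and an Exponential Gap in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—A superposition of $r$ sinusoids with continuous $d$-dimensional frequencies is to be recovered from $m$ random noiseless entries of an array of size $n$. For $d\ge2$, atomic norm minimization is replaced in practice by a multilevel Toeplitz semidefinite relaxation, and we ask how many samples this replacement costs. Fix $d$ and $\varepsilon$. Suppose that the phases are random, that the frequencies are random subject to a sufficiently large constant separation in Rayleigh units, and that $C\log n\le r\le cn$. With probability at least $1-\varepsilon$, the relaxation succeeds with $(1+\varepsilon)r\log(n/r)$ samples, while both programs fail with $(1-\varepsilon)r\log(n/r)$ samples. When $d$ grows, the two programs separate. Below $e^{cd}$ samples, with high probability, filling the missing entries with zeros solves the relaxation for every signal. In contrast, atomic norm minimization recovers up to $e^{cd}$ sinusoids that are well separated in a constant fraction of the coordinates, from a number of samples polynomial in $r$, $d$ and $\log n$.

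**Index Terms**—atomic norm, multilevel Toeplitz matrix, phase transition, sum of squares

## I. INTRODUCTION

Estimating the delays, Doppler shifts and angles of a few scatterers amounts to finding the frequencies of a sparse multi-dimensional harmonic signal. These frequencies do not lie on a grid, and samples are expensive. One therefore wants a tractable gridless method together with an accurate count of the samples that it needs.

Candès and Fernandez-Granda [2] showed that convex programming recovers separated frequencies from consecutive samples. Tang *et al.* [3] obtained recovery from $\mathcal O(r\log r\log n)$ random samples in one dimension, assuming random signs. Poon, Keriven and Peyré [4] later removed that assumption in a general framework. Chi and Chen [1] proved the bound of [3] for two-dimensional atomic norm minimization.

The program analyzed in [1] is not the program solved there. The computations use a semidefinite program (SDP) with a two-level Toeplitz matrix, which is only a relaxation. Its exactness can be confirmed afterwards if the optimal matrix has rank below the side length of the array [1], [5], but this test covers at most $n^{1/d}$ sinusoids. Xu *et al.* [6] embedded the SDP in a hierarchy of larger relaxations. In one dimension, Cosse [7] studied explicit sum-of-squares certificates, subject to a numerical spectral condition and a separation that grows with $r$.

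The experiments in [1] draw random separated frequencies and show a sharp, nearly linear transition for the SDP. That paper also proposes the same SDP in any dimension. This leaves two questions: where is the transition, and is it the same as that of the atomic norm?

For fixed $d$, random phases and random well-separated frequencies, we show that both transitions occur at $r\log(n/r)$ to first order, in a range extending to $r$ proportional to $n$. We also show that this agreement depends on $d$ being fixed. The SDP, even after every axis is enlarged by a constant factor, needs exponentially many samples in $d$ on instances where the atomic norm needs polynomially many.

Section II states the model and reviews results on the grid. Sections III and IV present the two theorems, and Section V concludes. Most proofs are deferred to the appendices.

## II. PROBLEM FORMULATION AND RELATED WORK

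### A. Problem Formulation

Let $J=\{-N,\dots,N\}^d$ with $N\ge1$, and let $n=|J|$. For $f$ in the torus $[0,1)^d$, put $e_k(f)=\exp(2\pi\sqrt{-1}\,k\cdot f)$ and $c(f)=(e_k(f))_{k\in J}$. The signal is
$$x^\star=\sum_{i=1}^r a_i\,c(f_i),\qquad a_i\ne0,\qquad\Omega=\{f_1,\dots,f_r\}.$$
Write $|f|$ for $N$ times the wrap-around $\ell_\infty$ distance from $f$ to $0$. The set $\Omega$ is *$\Delta$-separated* if $|f_i-f_{i'}|\ge\Delta$ for $i\ne i'$. We observe $x^\star$ on a uniformly random set $T\subset J$ of size $m$.

The atomic norm $\|x\|_{\mathcal A}$ is the infimum of $\sum|a_i'|$ over all decompositions $x=\sum a_i'c(f_i')$. Atomic norm minimization is
$$\min_x\ \|x\|_{\mathcal A}\quad\text{subject to}\quad x_T=x_T^\star.\tag{1}$$
With $\mathcal S(u)=(u_{k-k'})_{k,k'\in J}$, the SDP of [1] is, up to normalization,
$$\min_{u,x,t}\ \frac{u_0+t}2\quad\text{subject to}\quad\begin{bmatrix}\mathcal S(u)&x\\x^*&t\end{bmatrix}\succeq0,\quad x_T=x^\star_T.\tag{2}$$
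Let $\|x\|_{\mathcal T}$ be the minimum of this objective under the semidefinite constraint, for a given $x$. A decomposition of $x$ yields the feasible choice $\mathcal S(u)=\sum|a_i'|c(f_i')c(f_i')^*$ and $t=\sum|a_i'|$. Hence $\|x\|_{\mathcal T}\le\|x\|_{\mathcal A}$.

### B. Phase Transitions on a Grid

For complex basis pursuit with Gaussian measurements, the transition computed by Maleki *et al.* [8] behaves as $m\sim r\log(n/r)$ when $m/n\to0$. Recent work proves recovery at linear sparsity for subsampled unitary matrices with flat entries [9], and gives a criterion for Gaussian transitions in basis pursuit [10]. These results concern finite dictionaries. In (2) the frequencies are continuous, and the dual polynomial must have a sum-of-squares certificate of prescribed degree.

## III. A SHARP THRESHOLD IN FIXED DIMENSION

**Theorem 1.** *Fix $d\ge1$ and $0<\varepsilon<1/2$. There is $C=C(d,\varepsilon)$ such that the following holds whenever*
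$$\Delta\ge C,\qquad C\log n\le r\le\frac n{C\Delta^d}.$$
*Let $(f_1,\dots,f_r)$ be uniform among the $\Delta$-separated tuples, and let the phases of the $a_i$ be i.i.d. uniform. Suppose that the frequencies, the phases and $T$ are independent. The magnitudes $|a_i|$ are arbitrary.*

*(a) If $m\ge(1+\varepsilon)r\log(n/r)$, then with probability at least $1-\varepsilon$ the SDP (2) has a unique solution, in which*
$$x=x^\star,\qquad\mathcal S(u)=\sum_i|a_i|\,c(f_i)c(f_i)^*,$$
*and $x^\star$ is also the unique solution of (1).*

*(b) If $m\le(1-\varepsilon)r\log(n/r)$, then with probability at least $1-\varepsilon$ the signal $x^\star$ is optimal for neither (1) nor (2).*

*For every deterministic $\Delta$-separated $\Omega$, part (b) holds unchanged, and part (a) holds if in addition $m\ge Cr\log r$.*

The two parts are proved in Appendices B and H. To first order, the threshold equals that of Gaussian measurements on a grid [8]. Thus random time sampling, continuous frequencies and the relaxation together cost nothing at this order. Taking $\Delta=C$ allows $r$ to be a fixed fraction of $n$. The SDP then needs $\mathcal O(r)$ samples, and for $d\ge2$ it is exact far beyond the rank tests of [1], [5].

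Compared with [1, Theorem 1], the guarantee applies to the program that is actually solved, and has a matching converse. On the other hand, our separation constant is not explicit and depends on $\varepsilon$.

## IV. AN EXPONENTIAL GAP IN HIGH DIMENSION

For an integer $\ell\ge1$, let $J_\ell=\{-\ell N,\dots,\ell N\}^d$. The *level-$\ell$ SDP* is (2) with $x$ and $\mathcal S(u)$ indexed by $J_\ell$. These programs are moment forms of relaxations in the hierarchy of [6], and level one is (2).

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for every $N\ge1$.*

*(a) Suppose that $2m+1\le\exp(d/(1200\ell^2))$. With probability at least $1-e^{-d/25}$, for every $x^\star\in\mathbb C^J$, the level-$\ell$ SDP has value $\max_{k\in T}|x_k^\star|$ and has an optimal solution with $x=0$ on $J\setminus T$.*

*(b) Suppose that $d\ge C$, $r\le e^{cd}$ and $m\ge Cr^4d^7\log(2rdN)$. With probability at least $1-e^{-d}$, program (1) uniquely recovers every sum of $r$ sinusoids in which any two frequencies are at distance at least $1/4$ in at least $d/4$ coordinates.*

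Independent uniform frequencies satisfy the condition in (b) with probability at least $1-r^2e^{-d/8}$. When $r$ and $\log N$ are polynomial in $d$, the gap between (1) and (2) is therefore exponential. Part (b) is proved in Appendix I. The proof of (a) adapts the lower-bound method of Grigoriev [15] and Schoenebeck [16] for parity equations.

*Proof of (a).* Draw $k_1,\dots,k_m$ independently from $J$. Put $w=24\ell^2$, and write $k(v)=\sum_jv_jk_j$ for $v\in\mathbb Z^m$. The coordinates of $k(v)$ are independent copies of a symmetric random variable $\Sigma$.

- If $v\ne0$, then $\Pr(\Sigma=0)\le1/3$.
- If $\|v\|_1\ge2$, then $\Pr(|\Sigma|\le N)\le8/9$. Indeed, one or two of the summands have a sum of modulus greater than $N$ with probability at least $2/9$, and the remaining sum is symmetric.
- If $\|v\|_1\ge w$, then $\mathbb E\Sigma^2\ge8\ell^2N^2$ and $\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2$. The Paley–Zygmund inequality gives $\Pr(|\Sigma|\le2\ell N)\le11/12$.

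Outside an event of probability $(2m+1)^{2w}(11/12)^d\le e^{-d/25}$, every $v$ with $0<\|v\|_1<2w$ therefore satisfies
$$k(v)\ne0,\qquad k(v)\notin J\ \text{ if }\|v\|_1\ge2,\qquad k(v)\notin J_{2\ell}\ \text{ if }\|v\|_1\ge w.$$
These properties force the $k_j$ to be distinct, so the bound also holds for a uniform $m$-subset.

Let $G=\{k(v):\|v\|_1<w\}\cap J_{2\ell}$. Each element of $G$ has a unique such $v$. If the sum of two elements of $G$ lies in $J_{2\ell}$, then it lies in $G$ and the corresponding vectors add. Hence $k-k'\in G$ defines an equivalence relation on $J_\ell$.

Given unimodular $\zeta_1,\dots,\zeta_m,\omega$, set $u_{k(v)}=\prod_j(\omega\zeta_j)^{v_j}$ on $G$ and $u=0$ elsewhere. Then $\mathcal S(u)$ is a direct sum of positive semidefinite rank-one blocks. The choice $x_k=\bar\omega u_k$ and $t=1$ repeats its column indexed by $0$, up to a phase, so the semidefinite constraint holds.

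Since $G\cap J=\{0,\pm k_1,\dots,\pm k_m\}$, averaging over uniform $\omega$ gives $x_{k_j}=\zeta_j$ and $x=0$ on $J\setminus T$, with objective one. Convex combinations over $\zeta$ and scaling produce any data $x_T^\star$, with objective $\max_T|x^\star_k|$. This is optimal because $|x_k|^2\le u_0t$ at every feasible point. ∎

## V. CONCLUSIONS

For random, well-separated sinusoids in fixed dimension, the multilevel Toeplitz SDP has the same first-order sampling threshold $r\log(n/r)$ as the atomic norm. In high dimension it can need exponentially more samples. We have not determined the exact transition curve at a fixed ratio $r/n$, the smallest admissible separation, or the behavior under noise.

## APPENDIX A: USEFUL LEMMAS

Below, the $\delta_k$ are independent Bernoulli$(p)$ variables, $\xi_k=\delta_k-p$, and $s\in\mathbb C^r$ has i.i.d. uniform unimodular entries. Moments of random variables are denoted by $\|\cdot\|_{L^q}$.

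**Lemma 1** (Matrix Bernstein inequality [17]). *If $X_k$ are independent centered Hermitian $r\times r$ matrices with $\|X_k\|\le B$ and $\|\sum\mathbb EX_k^2\|\le v^2$, then $\Pr(\|\sum X_k\|>x)\le2r\exp(-x^2/(2v^2+2Bx/3))$.*

**Lemma 2** (Talagrand–Bousquet inequality [18]). *Let $Z=\|\sum\xi_kA_k\|$ in a finite-dimensional normed space. Suppose that $\|A_k\|\le B$ and that $p\sum|\Phi(A_k)|^2\le v^2$ for all functionals $\Phi$ of norm one. With probability at least $1-e^{-x}$,*
$$Z\le\mathbb EZ+\sqrt{2x(v^2+2B\,\mathbb EZ)}+Bx/3.$$
*Consequently, $\|Z\|_{L^q}\le C(\mathbb EZ+v\sqrt q+Bq)$ for $q\ge2$.*

**Lemma 3.** *Let $q\ge2$.*

*(i) $\mathbb E|\sum\xi_kz_k|^q\le C_q[(p\sum|z_k|^2)^{q/2}+p\sum|z_k|^q]$.*

*(ii) Let $\nabla_kF$ be the change in $F(\delta)$ when $\delta_k$ is flipped. If $p\sum|\nabla_kF|^2\le v^2$ and $|\nabla_kF|\le v$ everywhere, then $\|F-\mathbb EF\|_{L^q}\le C_qv$. The same bound holds for a function $F(s)$ that is $v$-Lipschitz in the Euclidean metric.*

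*Proof.* Part (i) is Rosenthal's inequality [19]. For (ii), center $F$ and use the Efron–Stein inequality, or the Poincaré inequality on a product of circles. Applied to $F$, it gives $\mathbb E|F|^2\le Cv^2$. Applied to $|F|^j$, it gives
$$\mathbb E|F|^{2j}\le(\mathbb E|F|^j)^2+j^2v^2\,\mathbb E(|F|+v)^{2j-2}.$$
Induction on $j\ge2$ completes the proof. ∎

**Lemma 4.** *If $Y$ is a linear map from $\mathbb C^r$ to a Hilbert space and $0\le\lambda\|Y\|^2<1$, then*
$$\mathbb Ee^{\lambda\|Ys\|^2}\le\exp\big(\lambda\|Y\|_{\rm HS}^2/(1-\lambda\|Y\|^2)\big).$$

*Proof.* Write $e^{\lambda\|y\|^2}=\mathbb E\exp(2\sqrt\lambda\operatorname{Re}\langle g,y\rangle)$ with $g$ standard complex Gaussian. Since $\mathbb Ee^{2\operatorname{Re}(s_iz)}\le e^{|z|^2}$, the left side is at most $\det(1-\lambda Y^*Y)^{-1}$. ∎

## APPENDIX B: PROOF OF THEOREM 1(a)

We first show that a dual polynomial certifies the SDP if its fluctuation has *local energy* below one away from $\Omega$ and is small near $\Omega$. At the threshold, the natural random polynomial can violate this condition on a sparse set. We remove those peaks using further batches of samples. The use of batches comes from the golfing scheme [11], [4], and iterated correction of an exceptional set appears in [12].

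It suffices to prove that the success probability tends to one along every sequence with
$$\Delta\to\infty,\qquad r/\log n\to\infty,\qquad r\Delta^d/n\to0,$$
and also $m/(r\log r)\to\infty$ if $\Omega$ is deterministic. All estimates are understood far enough along such a sequence. Put
$$\rho=r/n,\qquad\Lambda=\log(1/\rho),\qquad s_i=|a_i|/a_i.$$
Then $\Lambda\to\infty$ and $r/\Lambda\to\infty$. Except in Lemma 6, we condition on $\Omega$. Fix a small $\gamma=\gamma(d,\varepsilon)<1/40$, specified in Appendix F. Constants $C,c$ may depend on $d$ and $\varepsilon$, while $C_d$ depends only on $d$.

### A. Kernels

Let $\mathcal P_\alpha$ consist of the polynomials $P=\sum P_ke_k$ with $\|k\|_\infty\le\alpha N$. **All integrals, convolutions and norms $\|\cdot\|_q$ on the torus use $n$ times Lebesgue measure.** Put $\hat P(k)=\int P\bar e_k=nP_k$. For $P\in\mathcal P_1$,
$$|\hat P(k)|\le\|P\|_1,\qquad\|P\|_\infty\le\sum|P_k|\le\|P\|_2=\Big(\frac1n\sum|\hat P(k)|^2\Big)^{1/2}.\tag{3}$$
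Let $\mathcal Z_1$ denote the polynomials that vanish on $\Omega$, and $\mathcal Z_2$ those whose gradients also vanish there. Write $\partial_0$ for the identity, and $\partial_l$ for $N^{-1}$ times the $l$th partial derivative.

Put $W(f)=(1+|f|)^{-d-2}$. Then $W*W\le CW$ and $\sum_iW(f-f_i)W(f_i-g)\le CW(f-g)$. Convolution with a smooth reproducing kernel gives
$$|\partial_lP|\le C\,W*|P|\qquad(P\in\mathcal P_2,\ 0\le l\le d),\tag{4}$$
and the same holds with any higher power of $W$.

By Schur's test, a family with $|p_i|\le C(1+|\cdot-f_i|)^{-d-1}$ is *Bessel*, meaning that $\sum_i|\langle P,p_i\rangle|^2\le C\|P\|_2^2$. The same holds for a continuous family $p_h$ with this decay around $h$. In particular, (4) gives
$$\sum_i|\partial_lP(f_i)|^2\le C\|P\|_2^2.\tag{5}$$

Call a real even kernel $\kappa\in\mathcal P_\alpha$ *admissible* if $\kappa(0)=1$ and $|\kappa(f)|\le C_A(1+|f|)^{-A}$ for every $A$. Set $\kappa^{(0)}=\kappa$. For $l\ge1$, let $\kappa^{(l)}(f)=\kappa(f)N\sin(2\pi f^{(l)})/(2\pi)$, where $f^{(l)}$ is the $l$th coordinate.

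The matrix with entries $\partial_{l'}\kappa^{(l)}(f_{i'}-f_i)$ differs from the identity by entries of size $o(1)W(f_{i'}-f_i)$. Its Neumann series gives real polynomials $\kappa_{i,l}\in\mathcal P_{\alpha+1/N}$ with
$$\partial_{l'}\kappa_{i,l}(f_{i'})=\mathbf 1_{\{i=i',\,l=l'\}},\qquad|\kappa_{i,l}-\kappa^{(l)}(\cdot-f_i)|\le o(1)W(\cdot-f_i).\tag{6}$$
The inverse matrix is bounded on $\ell_2$.

We next choose a window. Convolve the indicator of a large fixed centered cube in $\mathbb R^d$ with an even Schwartz probability density whose Fourier transform is supported in $[-\gamma,\gamma]^d$. The result takes values in $[0,1]$, and the ratio of the integrals of its fourth and second powers tends to one as the cube grows. Rescaling by $N$, periodizing and normalizing gives $\phi\in\mathcal P_\gamma$ such that $\phi/\phi(0)$ is admissible and
$$\int\phi^2=1,\qquad\theta:=\phi^2\Big/\int\phi^4\le1+\gamma.$$
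Moreover, $\hat\phi(k)\ge c$ for $\|k\|_\infty\le3\alpha N$, for some fixed $0<\alpha<\gamma/3$. A subscript $h$ on a window denotes translation by $h$. Thus $\int\phi_h^2\,dh=\int\phi_h^2\theta_h\,dh=1$.

Let $H=\phi*\phi$. Let $D$ be the average of the $e_k$ with $\|k\|_\infty\le(1-20\gamma)N$, and put $K=H^2D$. Both $H$ and $K$ are admissible. The coefficients of $H^2$ are nonnegative and sum to one, so $0\le\hat K\le1+C_d\gamma$. Define
$$Q_0=\sum_is_iK_{i,0},\qquad IP=\sum_{i,l}\partial_lP(f_i)K_{i,l}.$$
The operator $I$ is a projection on $\mathcal P_1$, with kernel $\mathcal Z_2\cap\mathcal P_1$ and range in $\mathcal P_{1-17\gamma}$. By (4) and (6), $|IP|\le CW*|P|$. Hence $I$ is bounded in each of $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

### B. Optimality Conditions for the Dual Polynomial

Write $x(P)=\sum P_kx_k$, and let $\Omega_{\rm far}=\{h:|h-f_i|>R\text{ for all }i\}$. The next lemma is proved in Appendix C.

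**Lemma 5.** *There are constants $\tau_*,R_*>0$ with the following property. Let $R\ge R_*$. Suppose that $Q,Z_h\in\mathcal P_{1-12\gamma}$ satisfy*
$$Q-Q_0\in\mathcal Z_2,\qquad\|Z_h\|_2\le1-\gamma,\qquad\Big\|Q-Q_0-\int_{\Omega_{\rm far}}\phi_h^2Z_h\,dh\Big\|_\infty\le\tau_*.\tag{7}$$
*If $(u,x,t)$ satisfies the semidefinite constraint in (2) and $x(Q)=\sum|a_i|$, then $(u_0+t)/2\ge\sum|a_i|$. Equality implies $x=\sum a_i'c(f_i)$ and $\mathcal S(u)=\sum w_ic(f_i)c(f_i)^*$ for some $a_i'\in\mathbb C$ and $w_i\ge0$.*

### C. Construction of the Dual Polynomial

Take independent Bernoulli subsets $T_0,T_1,\dots$ of $J$, with densities $p_j=m_j/n$, where
$$m_0=\varepsilon m/16,\qquad m_1=(1-\varepsilon/4)m,\qquad m_j=\varepsilon m2^{-j-3}\quad(j\ge2).$$
Their union has at most $m$ elements with probability tending to one, and it is uniform given its size. We may thus assume that it lies in $T$. Note that $m_1\ge(1+\varepsilon/2)r\Lambda$ and $m_j\ge2^{-j}r$.

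Using the centered selectors $\xi_k$ of $T_j$, define
$$E_jP=\frac1{m_j}\sum_k\xi_k\hat P(k)e_k.$$
Then $(1+E_j)P$ has spectrum in $T_j$, and $\|E_j\|\le2^j/\rho$. Operator norms refer to $\|\cdot\|_2$. The following lemma is proved in Appendix D.

**Lemma 6.** *For $j=0,1$, the norms $\|IE_jI\|$ and $\|I^*E_jI\|$ tend to zero in probability.*

Choose $\eta\to0$ slowly. Let $\mathcal E_j$ be the event that these two norms are at most $\eta$ and $|T_j|\le2m_j$. Then $\mathcal E=\mathcal E_0\cap\mathcal E_1$ has probability tending to one. On $\mathcal E_0$, set
$$L=(1+E_0)I(1+IE_0I)^{-1}I,\qquad\Pi=1-L.$$
The range of $L$ has spectrum in $T_0$, and $IL=I$. Thus $\Pi$ is a projection onto $\mathcal Z_2\cap\mathcal P_1$.

Write $LP=(1+E_0)P'$ with $P'=I(1+IE_0I)^{-1}IP$. Cauchy–Schwarz gives
$$|LP(f)|^2\le\frac{|T_0|}{m_0}\langle(1+E_0)P',P'\rangle\le C\|IP\|_2^2.$$
The $e_k/\sqrt n$ are orthonormal and $\|Ie_k\|_2\le C\sqrt r$. Therefore, for every $f$,
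$$\|\Pi\|\le C/\rho,\qquad\sum_k|\Pi e_k(f)|^2\le Cn,\qquad|\Pi e_k(f)|\le C\sqrt r.\tag{8}$$

The next lemma, proved in Appendix E, extracts the peaks of a polynomial.

**Lemma 7.** *Let $\phi\in\mathcal P_\omega$ be any real polynomial with $\int\phi^2=1$, and let $\theta=\phi^2/\int\phi^4$. Let $\tau(h)\in(0,1]$ be measurable, and let $0<b\le n/3$. Suppose that $M\ge1$ bounds $\|\phi\|_\infty$, $\|\theta\|_2$ and $1/\tau(h)$. Put*
$$B(X)=\int\Big(\frac{\|\theta_hX\|_2}{\tau(h)}-1+2\gamma\Big)_+^2dh.$$
*There is an odd $C^2$ map $\Psi$ on $\mathcal P_1$ with the following properties.*

*(i) $\Psi(X)$ is $X$ times a polynomial in $\mathcal P_{4\omega}$ with values in $[0,1]$.*

*(ii) If $B(X)\le b$, then $X-\Psi(X)=\int\phi_h^2Z_h\,dh$, where $Z_h$ is a scalar multiple of $\theta_hX$ and $\|Z_h\|_2\le\tau(h)$.*

*(iii) At every $X$, up to factors $CM^C$, the map and its real derivatives in a direction $P$ satisfy*
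$$\|\Psi\|_2\lesssim\sqrt b,\qquad\|\Psi'[P]\|_2\lesssim\|P\|_2,\qquad\|\Psi'[P]\|_1\lesssim\sqrt b\,\|P\|_2,$$
$$\|\Psi'[P]\|_1\lesssim b\log^8(n/b)\|P\|_\infty,\qquad\|\Psi''[P,P]\|_1\lesssim b\log^8(n/b)\|P\|_\infty^2.$$

Fix a small constant $\tau$ and a large constant $R$, to be chosen in Subsection D. Let $\beta=\min(\varepsilon,\tau^2)/20$. We use Lemma 7 with two sets of parameters.

- For $(B_1,\Psi_1)$, take the window of Subsection A and $b_1=r\rho^\beta$. Take $\tau(h)=1-\gamma$ on $\Omega_{\rm far}$ and $\tau(h)=\tau$ elsewhere.
- For $(B_j,\Psi_j)$ with $j\ge3$, take the normalized Dirichlet kernel of order $\lfloor\gamma2^{-j}N\rfloor$, the threshold $\tau2^{-j}$, and $b_j=n\rho^{2^{j+4}}$. Here $\|\phi\|_\infty\le1$ and $\|\theta\|_2^2=1/\int\phi^4\le C2^{jd}$, so $M\le C^j$.

Obtain $Q_0'$ from $Q_0$ by clipping each $\hat Q_0(k)$ radially at modulus $\lambda=\sqrt{1000r\Lambda}$. Let $\mathbb E_1$ denote expectation over $T_1$ alone. Define
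$$X=E_1Q_0,\qquad X'=E_1Q_0',\qquad y_1=\Psi_1(X'),\qquad y_2=(1-I)(y_1-\mathbb E_1y_1),$$
$$G_3=(1-I)(X-X')+(I-L)X-\Pi E_2y_2,\tag{9}$$
$$y_j=\Psi_j(G_j),\qquad G_{j+1}=-\Pi E_jy_j\qquad(j\ge3).$$
All the $G_j$, and all the $y_j$ with $j\ge2$, lie in $\mathcal Z_2\cap\mathcal P_{1-12\gamma}$. The dual polynomial is
$$Q=LQ_0+\Pi(1+E_1)Q_0-\sum_{j\ge2}\Pi(1+E_j)y_j.$$
Almost surely only finitely many batches are nonempty, so the sum is finite. The spectrum of $Q$ lies in $T$.

By Lemma 7(iii), $G_j\to0$ as $j\to\infty$. Since $\Pi y_j=y_j$ for $j\ge2$, telescoping gives
$$Q=Q_0+(1-I)(X'-y_1+\mathbb E_1y_1)+\sum_{j\ge3}(G_j-y_j).\tag{10}$$

### D. Verification of (7)

The following estimates are proved in Appendices F and G.

**Lemma 8.** $\mathbb E\|X-X'\|_2^2\le n\rho^{200}$ *and* $\mathbb EB_1(X')\le Cb_1\rho^\beta$.

**Lemma 9.** $\mathbb E[B_j(G_j)\mathbf 1_{\mathcal E}]\le b_j\rho^{2^{j+3}}$ *for all* $j\ge3$.

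By Markov's inequality, with probability tending to one, $\mathcal E$ holds and Lemma 7(ii) applies in every round. Write $X'-y_1=\int\phi_h^2Z_h\,dh$. The first two conditions of (7) then hold. For the third, we bound the terms of (10) in the supremum norm, using (3).

- The integral over $h\notin\Omega_{\rm far}$ is at most $\tau$, and $\sum_{j\ge3}\|G_j-y_j\|_\infty\le\tau$.
- We have $|X'-y_1|\le\tau+\int_{\Omega_{\rm far}}\phi_h^2\,dh$. Applying (4) at each $f_i$ gives $\|I(X'-y_1)\|_\infty\le C(\tau+1/R)$, with $C$ independent of $\tau$ and $R$.
- By Lemma 7(i), $|\mathbb E_1y_1(f)|^2\le\mathbb E_1|X'(f)|^2\le\|Q_0'\|_2^2/m_1=o(1)$.

Choose $R\ge R_*$ and $\tau$ so that $2\tau+C(\tau+1/R)<\tau_*$. Then (7) holds.

Every feasible point of (2) has $x(Q)=x^\star(Q)=\sum|a_i|$. By Lemma 5, the optimal value is $\sum|a_i|$, and each optimizer has the form given there. The polynomial $LK_{i,0}$ has spectrum in $T$, equals one at $f_i$, and vanishes on the rest of $\Omega$. Testing $x$ against it gives $a_i'=a_i$.

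The semidefinite constraint now implies $t\ge\sum|a_i|^2/w_i$, while $u_0=\sum w_i$. Optimality forces $w_i=|a_i|$. Finally, $\|\cdot\|_{\mathcal A}\ge\|\cdot\|_{\mathcal T}$ and $\|x^\star\|_{\mathcal A}\le\sum|a_i|$ give uniqueness in (1). ∎

## APPENDIX C: PROOF OF LEMMA 5

Put $u(P)=\sum P_ku_k$ on $\mathcal P_2$. The semidefinite constraint makes $\|P\|_u=u(|P|^2)^{1/2}$ a Hilbert seminorm on $\mathcal P_1$, with $|x(P)|^2\le t\|P\|_u^2$. Multiplication by $e_k$ preserves this seminorm as long as the product stays in $\mathcal P_1$.

Write $H_i=H_{i,0}$, and define
$$\phi_h^\perp=\phi_h-\sum_i\phi_h(f_i)H_i\in\mathcal Z_1,\qquad\sigma=\int(\phi_h^\perp)^2dh.$$
The polynomial $\sigma$ plays the role of the projector in the ansatz of [7]. We first show that it absorbs errors:
$$|u(P)|\le C\|P\|_\infty\,u(\sigma)\qquad\text{for }P\in\mathcal Z_2\cap\mathcal P_{2-19\gamma}.\tag{11}$$

*Step 1: bounded multipliers.* For $Z\in\mathcal P_{2-18\gamma}$ and $p,p'\in\mathcal P_\gamma$, we claim that
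$$|u(Zpp')|\le C\|Z\|_\infty\|p\|_u\|p'\|_u.\tag{12}$$
Write $Z=\int\phi_h^2\theta_hZ\,dh$. The coefficients of $\theta_hZ$ have absolute sum at most $C\|\theta_hZ\|_2\le C\|Z\|_\infty$. Each of its monomials $e_k$ is a product of two monomials in $\mathcal P_{1-7\gamma}$, so $|u(e_k\phi_h^2pp')|\le\|\phi_hp\|_u\|\phi_hp'\|_u$. Integrating, and using Cauchy–Schwarz with $\int\|\phi_hp\|_u^2\,dh=\|p\|_u^2$, proves (12).

*Step 2: Bessel families.* Let $\{p_\iota\}\subset\mathcal Z_1\cap\mathcal P_{3\alpha}$ be a discrete or continuous Bessel family. Define $\hat g_\iota=\hat p_\iota/\hat\phi$. Then $\{g_\iota\}$ is Bessel and
$$p_\iota=\int g_\iota(h)\phi_h\,dh=\int g_\iota(h)\phi_h^\perp\,dh,$$
because $p_\iota$ vanishes on $\Omega$. Apply the Bessel inequality to each orthonormal coordinate of the map $h\mapsto\phi_h^\perp$ in the seminorm $\|\cdot\|_u$. This gives
$$\sum_\iota\|p_\iota\|_u^2\le Cu(\sigma).\tag{13}$$

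*Step 3: division.* Choose $\psi\in\mathcal P_\alpha$ with $\int\psi^2=1$ and $\psi/\psi(0)$ admissible. Let $\mu_i\in\mathcal P_{2\alpha}$ be its interpolants (6) with $l=0$, and put $\psi_h^\perp=\psi_h-\sum_i\psi_h(f_i)\mu_i$.

Let $z_l(f)=\exp(2\pi\sqrt{-1}f^{(l)})$ and $q_{i,l}=N(z_l-z_l(f_i))$ for $1\le l\le d$. The families $\{\psi_h^\perp\}$ and $\{\mu_iq_{i,l}\}$ lie in $\mathcal Z_1\cap\mathcal P_{3\alpha}$ and are Bessel by their decay.

If $V\in\mathcal P_2$ vanishes at $f_i$, successive divided differences give $V=\sum_lq_{i,l}V_l$ without increasing the degree. Bernstein's inequality gives $\|V_l\|_\infty\le C\|V\|_\infty$, and $V_l(f_i)$ is a multiple of $\partial_lV(f_i)$.

For $P$ as in (11) and any $i,i'$, it follows that
$$P=\sum_{l,l'}q_{i,l}q_{i',l'}V_{l,l'},\qquad V_{l,l'}\in\mathcal P_{2-18\gamma},\quad\|V_{l,l'}\|_\infty\le C\|P\|_\infty.$$
For $i=i'$, divide twice. For $i\ne i'$, write $P=P\mu_i+P(1-\mu_i)$. In the first product, divide $P$ at $f_i$ and $\mu_i$ at $f_{i'}$. In the second, divide $P$ at $f_{i'}$ and $1-\mu_i$ at $f_i$.

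Now expand $P=\int(\psi_h^\perp+\sum_i\psi_h(f_i)\mu_i)^2P\,dh$. In each term, divide $P$ once for every factor $\mu_i$, and apply (12). We obtain
$$|u(P)|\le C\|P\|_\infty\int\Big(\|\psi_h^\perp\|_u+\sum_{i,l}|\psi_h(f_i)|\,\|\mu_iq_{i,l}\|_u\Big)^2dh.$$
Schur's test and (13) prove (11).

*Step 4: gluing.* Set $Z_h=0$ outside $\Omega_{\rm far}$, and put $D_i=s_iD(\cdot-f_i)$. Define
$$U=\sum_iH_i^2+\sigma,\qquad\tilde Q=\sum_iH_i^2D_i+\int(\phi_h^\perp)^2Z_h\,dh,$$
$$V=\sum_iH_i^2|D_i|^2+\int(\phi_h^\perp)^2|Z_h|^2dh.$$
By Lagrange's identity, $UV-|\tilde Q|^2$ is an integral of squared moduli of polynomials in $\mathcal P_1$. The coefficients of $D_i$ have absolute sum one, and those of $Z_h$ have absolute sum at most $1-\gamma$. Hence $u(V)\le u(U)-\gamma u(\sigma)$. Combining these facts,
$$u(|Q|^2)\le u_0-\gamma u(\sigma)+u(P),\qquad P=|Q|^2-|\tilde Q|^2+(U-1)(1+V).$$

By (6), both $U-1$ and $Q-\tilde Q$ lie in $\mathcal Z_2$, so $P\in\mathcal Z_2\cap\mathcal P_{2-19\gamma}$. Also,
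$$\sigma=1-2\sum_iH(\cdot-f_i)H_i+\sum_{i,i'}H(f_i-f_{i'})H_iH_{i'},$$
which gives $\|U-1\|_\infty=o(1)$. Since $K=H^2D$, we have $\|Q_0-\sum H_i^2D_i\|_\infty=o(1)$. Finally, $\int_{\Omega_{\rm far}}|\phi_h^2-(\phi_h^\perp)^2|\,dh\le C/R$.

Thus $\|P\|_\infty\le C(\tau_*+1/R_*)+o(1)$. For suitable $\tau_*$ and $R_*$, (11) yields
$$\Big(\sum|a_i|\Big)^2\le t\,u(|Q|^2)\le t\Big(u_0-\frac\gamma2u(\sigma)\Big)\le\Big(\frac{u_0+t}2\Big)^2.$$

*Step 5: equality.* Equality forces $u(\sigma)=0$. By (13), every element of $\mathcal Z_1\cap\mathcal P_{3\alpha}$ then has seminorm zero.

Let $N_0=\lfloor2\alpha N\rfloor$. For $k\in J$ with $\|k\|_\infty>N_0$, obtain $k'$ by clipping each coordinate of $k$ to $[-N_0-1,N_0+1]$. The polynomial
$$e_{k-k'}\Big(e_{k'}-\sum_ie_{k'}(f_i)\mu_i\Big)$$
lies in $\mathcal Z_1\cap\mathcal P_1$ and has seminorm zero. It equals $e_k$ plus monomials whose indices have smaller supremum norm. Repeated reduction shows that all of $\mathcal Z_1\cap\mathcal P_1$ has seminorm zero.

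Consequently, for $p,p'\in\mathcal P_1$, the quantities $x(p)$ and $u(p\bar p')$ depend only on the values of $p,p'$ on $\Omega$. For $i\ne i'$ we have $\mu_i\mu_{i'}\in\mathcal Z_2$, so $u(\mu_i\mu_{i'})=0$ by (11). The conclusion follows with $a_i'=x(\mu_i)$ and $w_i=u(\mu_i^2)$. ∎

## APPENDIX D: PROOF OF LEMMA 6

Put $p=p_j\ge c\rho\Lambda$ and $c_k=(e_k(f_i))_{i\le r}$. Expand $I$ in the translates of the $K^{(l)}$. By (5), (6) and the Bessel property, it suffices to prove
$$\Big\|\sum_k\xi_kw_kc_kc_k^*\Big\|=o(pn)\quad\text{in probability}\tag{14}$$
for deterministic real weights with $|w_k|\le1$.

By (5), $\sum c_kc_k^*\preceq Cn$. Lemma 1 therefore proves (14) when $m/(r\log r)\to\infty$. This covers deterministic $\Omega$ and the case $\log r/\log n\to0$. Passing to subsequences, we may assume that $\Omega$ is random and that $r\ge n^{2\kappa}$ for a fixed $0<\kappa<1/2$.

*Reduction to a grid.* Given the other frequencies, $f_i$ has density at most $2$ with respect to Lebesgue measure. The same is then true given only $f_1,\dots,f_{i-1}$. Rejection sampling places $\Omega$, with probability tending to one, inside a sample of Poisson$(3r)$ independent uniform points.

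Hence the nearest points $g_i$ of the grid $(2N+1)^{-1}\mathbb Z^d$, which are distinct, lie with probability tending to one in a Bernoulli subset $\Gamma$ of that grid with density $3\rho$. This subset is independent of $T_j$.

Expand $e_k(f_i-g_i)$ in powers of $k/(2N+1)$. The coefficients are diagonal matrices in $i$ whose norms have a bounded sum, and the powers of $k/(2N+1)$ can be absorbed into $w_k$. After symmetrization, it remains to show, uniformly in the weights, that $\mathbb E\|Y\|=o(p)$, where
$$Y=\frac1n\sum_k\epsilon_k\delta_kw_k\,\tilde c_k\tilde c_k^*,\qquad\tilde c_k=(e_k(g))_{g\in\Gamma},$$
and the $\epsilon_k$ are independent signs.

*Extrapolation.* We use a two-variable form of the argument of Bourgain and Tzafriri [13]; see also [14]. Let $q$ be an even integer in $[\log n,\log n+2]$. Let $F(x,y)=\mathbb E\operatorname{tr}Y^q$ when $\Gamma$ has density $x$ and the selectors have mean $y$. This is a polynomial $\sum F_{jj'}x^jy^{j'}$ of degree at most $q$ in each variable. Since $\sum\tilde c_k\tilde c_k^*=n$, we have $0\le F\le n$ on $[0,1]^2$.

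Put $x_0=n^{\kappa-1}$, and define $\vartheta$ and $y_0$ by $x_0^\vartheta=3\rho$ and $y_0^\vartheta=p$. Then $0<\vartheta\le1-\kappa$ and $q\le C\Lambda/\vartheta$. Apply Lemma 1 conditionally on $\Gamma$, and use $\||\Gamma|\|_{L^q}\le Cnx_0$ for $x\le x_0$. This gives
$$F^{1/q}\le CA\quad\text{on }[0,x_0]\times[0,y_0],\qquad A=\sqrt{qx_0y_0}+qx_0.$$

By Lagrange interpolation at equispaced nodes, the coefficients of such a polynomial have absolute sum at most $C^q$ times its supremum on $[0,1]^2$. Thus
$$\sum|F_{jj'}|\le C^q,\qquad\sum|F_{jj'}|x_0^jy_0^{j'}\le(CA)^q.$$
Hölder's inequality gives $F(3\rho,p)^{1/q}\le CA^\vartheta$. Therefore
$$\mathbb E\|Y\|/p\le C\big(\sqrt{q^\vartheta\rho/p}+q^\vartheta\rho/p\big).$$
This tends to zero, because $q^\vartheta\rho/p\le C\Lambda^{\vartheta-1}\le C\Lambda^{-\kappa}$. ∎

## APPENDIX E: PROOF OF LEMMA 7

Put $U_h=\|\theta_hX\|_2/\tau(h)$. Let $g(x)=x^2e^{-1/x}$ for $x>0$ and $g(x)=0$ otherwise, and set
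$$\tilde B(X)=\int g(U_h-1+2\gamma)\,dh\le B(X).$$
Choose smooth cutoffs with values in $[0,1]$. The cutoff $\chi_1$ is zero below $1-\gamma$ and one above $1$. The cutoff $\chi_2$ is one below $1$ and zero above $2$. Define
$$\Phi(X)=\int\phi_h^2\,\chi_1(U_h)\,\theta_hX\,dh,\qquad\Psi(X)=\chi_2(\tilde B(X)/b)\,\Phi(X).$$
This map is odd and satisfies (i). It satisfies (ii) with $Z_h=(1-\chi_1(U_h))\theta_hX$.

For (iii), we may assume $\tilde B\le2b$. Then $\int_{\{U_h\ge1-\gamma\}}(1+U_h^2)\,dh\lesssim b$. We use
$$\Big\|\int\phi_h^2Z_h\,dh\Big\|_1\lesssim\int\|Z_h\|_2\,dh,\qquad\Big\|\int\phi_h^2Z_h\,dh\Big\|_2^2\lesssim\int\|Z_h\|_2^2\,dh,$$
$$\int\|\theta_hP\|_2^2\,dh\lesssim\|P\|_2^2,\qquad\|\theta_hP\|_2\lesssim\|P\|_\infty.$$
The Hilbert space map $z\mapsto\chi_1(\|z\|/\tau(h))z$ has first and second derivatives $\lesssim1$, and vanishes for $\|z\|<(1-\gamma)\tau(h)$. Hence $\Phi$ satisfies all the bounds in (iii), as well as $\|\Phi\|_1\lesssim b$.

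It remains to differentiate the factor $\chi_2(\tilde B/b)$. We have $(g')^2\le Cg$. Splitting at $x=1/(2\log(n/b))$ also gives $g'+g''\le C\log^4(n/b)(g+b/n)$. Consequently,
$$|\tilde B'[P]|\lesssim\sqrt b\,\|P\|_2,\qquad|\tilde B^{(j)}[P,\dots,P]|\lesssim b\log^4(n/b)\|P\|_\infty^j\quad(j=1,2).$$
The product rule proves (iii). ∎

## APPENDIX F: PROOF OF LEMMA 8

Let $v_k=(\hat K_{i,0}(k))_{i\le r}$. By (6) and the Bessel property,
$$\|v_k\|^2\le(1+C_d\gamma)r\le2r,\qquad\sum_kv_kv_k^*\preceq Cn.$$
Since $\hat Q_0(k)=v_k^\top s$, Lemma 4 gives $\mathbb E\exp(|\hat Q_0(k)|^2/(4r))\le C$. Hence $\mathbb E\|Q_0-Q_0'\|_2^2\le Cr\rho^{250}$. The bound on $\|E_1\|$ proves the first claim.

Fix $h$ and put $w_k=\theta_he_k$. Then $\|w_k\|_2\le C$ and $\sum w_kw_k^*\preceq(1+\gamma)^2n$. We have $\theta_hX=Ys$, where $Y=m_1^{-1}\sum\xi_kw_kv_k^\top$. Direct computation gives
$$\|\mathbb EYY^*\|\le(1+C_d\gamma)r/m_1,\qquad\mathbb E\|Y\|_{\rm HS}^2\le Cr/m_1,$$
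$$\mathbb E\|YY^*-\mathbb EYY^*\|_{\rm HS}^2\le\frac C{m_1^4}\Big(p_1^2\sum_{k,k'}|v_k^*v_{k'}|^2+p_1\sum_k\|v_k\|^4\Big)\le\frac{Cr}{m_1^2}.$$
Thus $\mathbb E\|Y\|^2\le(1+C_d\gamma+o(1))r/m_1$.

For both the operator norm and the Hilbert–Schmidt norm, Lemma 2 applies with
$$v^2\le C/m_1,\qquad B\le C\sqrt r/m_1.\tag{15}$$
Take $x=10\Lambda$, which is both $o(r)$ and $o(\sqrt{m_1})$. The deviations are then $o(\sqrt{r/m_1})$. Choose $\gamma$ so small that
$$(1+C_d\gamma)(1+\varepsilon/3)<1+\varepsilon/2,\qquad(1+\varepsilon/4)(1-3\gamma)^2\ge1+\varepsilon/10.$$
Outside an event of probability $2\rho^{10}$, we obtain
$$\|Y\|^2\le\frac1{(1+\varepsilon/3)\Lambda},\qquad\|Y\|_{\rm HS}^2\le\frac C\Lambda.$$

For such $Y$, Lemma 4 gives $\mathbb E_s\exp((1+\varepsilon/4)\Lambda\|Ys\|^2)\le C$. On the exceptional event, use Cauchy–Schwarz and $\mathbb E\|Y\|_{\rm HS}^4\le C$. It follows that
$$\mathbb E(\|\theta_hX\|_2-x)_+^2\le C\rho^{(1+\varepsilon/4)x^2}+C\rho^5\qquad(x>0).$$
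The complement of $\Omega_{\rm far}$ has measure at most $CR^dr$. Integrating over $h$ gives
$$\mathbb EB_1(X)\le C\big(n\rho^{1+\varepsilon/10}+r\rho^{\tau^2/2}+n\rho^5\big)\le Cr\rho^{2\beta}.$$
The inequality $B_1(X')\le2B_1(X)+C\|X-X'\|_2^2$ completes the proof. ∎

## APPENDIX G: PROOF OF LEMMA 9

Splitting $|G|$ at height $1/(2M^2)$ in the definition of $B_j$ gives
$$B_j(G)\le C^j\int(|G|-C^{-j})_+^2\qquad(j\ge3).\tag{16}$$

We also need to bound the fluctuation created by one correction. Condition on $T_0$ and assume $\mathcal E_0$. Suppose that $y$ is independent of $T_j$ and that $\|\hat y(k)\|_{L^q}\le v$ for all $k$. Lemma 3(i), Minkowski's inequality and (8) give
$$\mathbb E|\Pi E_jy(f)|^q\le C_qv^qm_j^{-q}\big(m_j^{q/2}+m_jr^{q/2-1}\big)\le\big(C_q2^jv/\sqrt r\big)^q.\tag{17}$$

*The case $j=3$.* By (16), it suffices to show that each of the three terms $G$ in (9) satisfies $\mathbb E[\mathbf 1_{\mathcal E}\int(|G|-c)_+^2]\le Cn\rho^{200}$, for any fixed $c>0$. For the first term this follows from Lemma 8.

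For the second term, use $IQ_0=Q_0$ to write
$$(L-I)X=(1-I)E_0\sum_{i,l}z_{i,l}K_{i,l},\qquad\sum_{i,l}z_{i,l}K_{i,l}=(1+IE_0I)^{-1}(IE_1I)Q_0.$$
On $\mathcal E$, the linear map $s\mapsto z$ has norm at most $C\eta$. The value of $(L-I)X$ at $f$ is $V^\top z$, where
$$V=\frac1{m_0}\sum_k\xi_k\,((1-I)e_k)(f)\,\big(\hat K_{i,l}(k)\big)_{i,l}.$$
Since $\|(1-I)e_k\|_\infty\le C$, we have $\mathbb E\|V\|^2\le Cr/m_0$, and (15) holds with $m_0$ in place of $m_1$.

For $q=200\Lambda$, Lemma 2 bounds the $L^q$ norm of $\|V\|$ by $C\Lambda^{-1/2}$. The subgaussian bound of Lemma 4 then gives
$$\|\mathbf 1_{\mathcal E}(L-I)X(f)\|_{L^q}\le C\sqrt q\,\eta\Lambda^{-1/2}=o(1).$$
Its expected squared excess over $c$ is therefore at most $Ce^{-q}=C\rho^{200}$.

For the third term, we show that $y_2$ has a flat spectrum. Fix $s$ and $k_0$, and regard $F=\widehat{(1-I)y_1}(k_0)$ as a function of the selectors of $T_1$. Flipping the $k$th selector changes $X'$ by $\pm\hat Q_0'(k)e_k/m_1$. These increments are orthogonal, and $|\hat Q_0'(k)|\le\lambda\le C\sqrt{m_1}$.

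Taylor's formula, Bessel's inequality and Lemma 7(iii) give
$$p_1\sum_k|\nabla_kF|^2\le\frac{Cb_1\lambda^2}{m_1}+Cm_1\Big(\frac{b_1\Lambda^8\lambda^2}{m_1^2}\Big)^2\le Cb_1,\qquad|\nabla_kF|\le\frac{Cb_1\Lambda^8\lambda}{m_1}\le C\sqrt{b_1}.$$
Here we used $b_1/m_1\le\rho^\beta$. Lemma 3(ii) yields $\|\hat y_2(k_0)\|_{L^q}\le C_q\sqrt{b_1}$. With the fixed exponent $q=400/\beta$, (17) gives $\mathbb E|\Pi E_2y_2(f)|^q\le C\rho^{200}$. This settles $j=3$, since $Cn\rho^{200}\le b_3\rho^{64}$.

*Later rounds.* Fix the batches, with $\mathcal E_0$ holding. Every $G_j$ is an odd function of $s$. As a map into $(\mathcal P_1,\|\cdot\|_2)$, it is Lipschitz with constant at most $\rho^{-j^2}$. Indeed, clipping is a contraction, so the constant for $G_3$ is at most $C\rho^{-3}$. Each later round multiplies it by at most $C^j\rho^{-2}$.

By (3) and Lemma 7(iii), each $\hat y_j(k)$ is odd and Lipschitz in $s$ with constant $C^j\rho^{-j^2}\sqrt{b_j}$. In particular, it has mean zero. Lemma 3(ii) and (17), with $q=16$, give
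$$\|\mathbf 1_{\mathcal E_0}G_{j+1}(f)\|_{L^{16}}\le C^j\rho^{2^{j+3}-j^2-1/2}\le\rho^{2^{j+2}}\qquad(j\ge3).$$
By (16), $\mathbb E[B_{j+1}(G_{j+1})\mathbf 1_{\mathcal E_0}]\le C^jn\rho^{2^{j+6}}\le b_{j+1}\rho^{2^{j+4}}$. ∎

## APPENDIX H: PROOF OF THEOREM 1(b)

We keep the notation and the first three limits of Appendix B, and fix any $\Delta$-separated $\Omega$. Lemma 5 with $Q=Q_0$ gives $\|x^\star\|_{\mathcal T}=\|x^\star\|_{\mathcal A}=\sum|a_i|$. If $x^\star$ is optimal for either program, the value of (1) is therefore $\sum|a_i|$.

By duality, there is then a polynomial $Q$ with spectrum in $T$, $\|Q\|_\infty\le1$ and $Q(f_i)=s_i$. For $z=\sum\bar s_ic(f_i)$, it satisfies $z(Q)=r$ and $\sum|Q_k|^2\le1$. We rule out every such $Q$ using a truncated version of the classical Riesz product. We may enlarge $T$ to a Bernoulli set of density $p=(1-\varepsilon/2)\rho\Lambda$.

Clip the entries of $z$ at modulus $\sqrt{1000r\Lambda}$ to obtain $z'$. By Lemma 4, $\mathbb E\sum_T|z_k-z_k'|^2=o(r^2)$. The average $n^{-1}\sum|z_k|^2$ has mean $r$ and, by (5), variance at most $Cr$. Also, $\mathbb E|z_k|^4\le2r^2$. After discarding an event of arbitrarily small probability, we may fix phases for which
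$$\sum_k|z_k'|^2\le(1+o(1))nr,\qquad\sum_k|z_k'|^4=\mathcal O(nr^2).$$

Let $\langle\cdot\rangle$ denote the normalized average over $f$ in the torus and $\zeta$ in the unit circle. Put $\kappa=(1+\varepsilon/8)/r$ and $M=\rho^{-1+\varepsilon/8}$, and define
$$h_k=2\kappa\operatorname{Re}\big(z_k'\overline{\zeta e_k(f)}\big),\qquad\Theta=\prod_k(1+\xi_kh_k),\qquad\nu=\min(\Theta,M).$$
Since $\max|h_k|=o(1)$, the product is positive. Also, $\mathbb E\Theta=1$.

*The truncation removes little mass.* The function $p\sum h_k^2$ equals $2p\kappa^2\sum|z_k'|^2$ plus a term of mean square $\mathcal O(\Lambda^2/n)$. That term is at most one outside a set of normalized measure $\mathcal O(\Lambda^2/n)$.

Put $\vartheta=\varepsilon/16$, and note that $(1+\varepsilon/8)^2(1-\varepsilon/2)<1-\varepsilon/4$. Outside the exceptional set, a second-order expansion gives
$$\mathbb E\Theta^{1+\vartheta}\le\exp\Big(\frac{1+o(1)}2\vartheta(1+\vartheta)p\sum h_k^2\Big)\le Ce^{\vartheta(1-3\varepsilon/16)\Lambda}.$$
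Consequently,
$$\mathbb E\langle\Theta\mathbf 1_{\Theta>M/2}\rangle=\mathcal O(\rho^c),\tag{18}$$
and in particular $\mathbb E\langle\nu\rangle\to1$.

For two points $\omega,\omega'$ of the form $(f,\zeta)$,
$$\mathbb E\,\nu(\omega)\nu(\omega')\le\min\Big(M,\ \exp\Big(p(1-p)\sum_kh_k(\omega)h_k(\omega')\Big)\Big).$$
The $h_k$ are orthogonal, so the exponent has mean square $\mathcal O(\Lambda^2/n)=o(1/M)$. Hence $\mathbb E\langle\nu\rangle^2\le1+o(1)$, and $\langle\nu\rangle\to1$ in probability.

*The product nearly represents the data.* Let $\nu_k$ be $\nu$ with $\delta_k$ set to zero. For $k\in T$,
$$\nu=\nu_k(1+h_k)+\mathcal O\big(h_k^2\nu+|h_k|\Theta\mathbf 1_{\Theta>M/2}\big),\qquad\nu_k=\nu\,(1+\mathcal O(|h_k|)).$$
It follows that $\langle\zeta e_k\nu\rangle=\kappa z_k'\langle\nu\rangle+g_k$, where
$$|g_k|\le A_k+C\kappa^2|z_k'|^2\langle\nu\rangle+C\kappa|z_k'|\langle\Theta\mathbf 1_{\Theta>M/2}\rangle,\qquad A_k=|\langle\zeta e_k\nu_k\rangle|+|\langle\zeta^2e_{2k}\nu_k\rangle|.$$

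The variable $A_k$ is independent of $\delta_k$, and $\nu_k=\nu$ for $k\notin T$. By Bessel's inequality,
$$\mathbb E\sum_{k\in T}A_k^2=\frac p{1-p}\,\mathbb E\sum_{k\notin T}A_k^2\le Cp\,\mathbb E\langle\nu^2\rangle\le CpM=o(1).$$
By the moment bounds on $z'$ and (18), the other two error terms have $\ell_2(T)$ norms $\mathcal O(\sqrt{\Lambda/r})$ and $\mathcal O(\sqrt\Lambda\rho^c)$ in probability. Thus $\sum_T|g_k|^2\to0$ in probability.

Since $|\langle\zeta Q\nu\rangle|\le\langle\nu\rangle$, we obtain $\kappa|z'(Q)|\le1+o(1)$, uniformly over all $Q$ with spectrum in $T$ and $\|Q\|_\infty\le1$. Therefore $|z(Q)|\le r/(1+\varepsilon/8)+o(r)<r$, which excludes the required polynomial. ∎

## APPENDIX I: PROOF OF THEOREM 2(b)

We follow the interpolation method of [2], [3]. All constants here are absolute, and derivatives are scaled by $(2\pi N)^{-1}$. Let $D_J$ and $D_T$ be the averages of the $e_k$ over $J$ and $T$. Put $\eta=c_1/(r^2d^3)$ with $c_1$ small.

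Apply Hoeffding's inequality for sampling without replacement [20] on a grid of mesh $\eta/(CdN)$. With probability at least $1-e^{-d}$, all derivatives of $D_T-D_J$ of order at most three are bounded by $\eta$ everywhere.

For each $f$, there is at most one index $i$ for which $f-f_i$ has fewer than $d/8$ coordinates of size at least $1/8$. Call it the near index of $f$. If $N\|f-f_i\|_2\le1$, the near index is $i$. For every index that is not near, the product form of $D_J$ bounds its derivatives of order at most three at $f-f_i$ by $Ce^{-c'd}\le\eta$.

Consider $Q=\sum_{i,l}z_{i,l}\,\partial_lD_T(\cdot-f_i)$, which has spectrum in $T$. Impose $Q(f_i)=s_i$ and $\nabla Q(f_i)=0$. The matrix of this system is entrywise within $2\eta$ of a diagonal matrix whose diagonal entries have modulus at least $1/3$. It is therefore invertible, and $|z_{i,l}-s_i\mathbf 1_{l=0}|\le Crd\eta$.

Let $i$ be the near index of $f$, or any index if there is none. The derivatives of $Q-s_iD_J(\cdot-f_i)$ of order at most two are bounded at $f$ by $Cr^2d^2\eta$. This difference vanishes with its gradient at $f_i$, so Taylor's formula gives
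$$|Q(f)-s_iD_J(f-f_i)|\le Cr^2d^3\eta\,\min(1,N^2\|f-f_i\|_2^2).$$
On the other hand, $|D_J(g)|\le1-c\min(1,N^2\|g\|_2^2)$. For small $c_1$, it follows that $|Q|<1$ outside $\Omega$.

Hence (1) has value $\sum|a_i|$, and every optimal decomposition is supported on $\Omega$. Invertibility of the interpolation system shows that the samples determine its amplitudes. ∎
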